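# Divergence Without Attackers: The Exact Gain Region for Resilient Consensus of Second-Order Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DP-MSR algorithm, each sampled-data double integrator ignores up to $f$ of its highest and $f$ of its lowest neighbors. We determine exactly which damping gains $\alpha$ and sampling periods $T$ make the algorithm work on all sufficiently robust networks whose incoming weights sum to at most one. For every $f\ge1$, the condition is $2-T/2\le\alpha\le 2/T-T/2$. Outside this region the algorithm can fail with no malicious agent and no delay. We construct one undirected graph of any prescribed robustness such that, for every excluded pair with $\alpha T<2$, suitable symmetric weights make DP-MSR diverge exponentially from an open set of initial states. The same network reaches consensus when the filter is switched off. The weights are very unequal and depend on $(\alpha,T)$, but the graph does not. For $f=1$, a 3-robust graph with 48 nodes suffices.

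## 1. Introduction

Resilient consensus asks a network to agree although some of its agents misbehave. Mean Subsequence Reduced (MSR) algorithms achieve this by a local filter: every agent discards the most extreme values that it receives. For first-order agents, success is governed by a topological property called graph robustness [1].

Dibaji and Ishii [2,3] carried this approach over to double integrators with the DP-MSR algorithm. They showed in [3] that $(f+1,f+1)$-robustness is the exact requirement for synchronous networks with at most $f$ malicious agents, and that $(2f+1)$-robustness suffices under bounded delays. Both results assume that the incoming weights sum to at most one and that

$$1+T^2/2\le\alpha T\le 2-T^2/2. \tag{1}$$

This forces the damping to grow like $1/T$ under fast sampling. A footnote of [3] leaves the shortcomings of (1) for future research. Later work has refined the topological conditions and added leaders and relays [4,5]. To our knowledge, the exact range of gains has not been determined.

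One might hope that little damping is needed, at least on undirected graphs. There the unfiltered protocol, whose stability is characterized in [6], converges whenever $T<\alpha<2/T$ and the graph is connected. Known obstructions point to other causes of failure. Linear higher-order consensus can lose stability as the network grows [7]. Robust aggregation can stall without attackers on insufficiently connected graphs [1,8].

In this paper, we show that the filter alone can destabilize a fixed, undirected and highly robust network. There are two results.

1. Both guarantees of [3] hold whenever $2-T/2\le\alpha\le2/T-T/2$.
2. For all other gains with $\alpha T<2$, an attack-free network with suitably chosen symmetric weights diverges. Its size depends only on $f$ and the required robustness.

Since $\alpha T\ge2$ fails trivially, the upper limit in (1) is optimal, and the lower limit can be moved to critical damping and no further.

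The first result adapts a standard change of variables (see, e.g., [9,10]) and the contraction arguments of [1,3]. The second is the main contribution. The danger of overshoot is familiar from string stability [11], and so is instability under switching [12]. Here, however, no adversary chooses the switching, so the network must generate it. We use the filter to build a relay oscillator and a rectifier, which together lift the highest agents indefinitely.

Section 2 gives the setting. Section 3 treats the admissible gains, and Section 4 constructs the diverging network. Section 5 gives numerical values, and Section 6 concludes.

## 2. Problem Setup

### 2.1 Graph Theory Notions

A network is a digraph on $n$ agents with a constant weight $a_{ij}>0$ for each in-neighbor $j$ of each agent $i$. Its *weighted degree* is $\max_i\sum_j a_{ij}$. It is *symmetric* if the graph is undirected and $a_{ij}=a_{ji}$.

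For a set $S$ of agents, let $X_S^r$ consist of its members having at least $r$ neighbors outside $S$.

**Definition 2.1** ([1]). A graph is *$(r,s)$-robust* if all disjoint nonempty sets $S_1,S_2$ satisfy $X^r_{S_1}=S_1$, or $X^r_{S_2}=S_2$, or $|X^r_{S_1}|+|X^r_{S_2}|\ge s$. It is *$r$-robust* if it is $(r,1)$-robust.

### 2.2 Second-Order Consensus Protocol

Let $\alpha,T>0$ and $f\ge1$. With formation offsets absorbed into the positions, the agents obey

$$x_i[k+1]=x_i[k]+Tv_i[k]+\tfrac{T^2}{2}u_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k].$$

Under DP-MSR, agent $i$ sorts its neighbors by position, with ties broken by index. Among those at or above $x_i$ it ignores the $f$ highest, and among those at or below $x_i$ it ignores the $f$ lowest. If a side has fewer than $f$ neighbors, all of them are ignored. It then applies

$$u_i[k]=\sum_{j\text{ retained}}a_{ij}(x_j[k]-x_i[k])-\alpha v_i[k]. \tag{2}$$

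Thus a neighbor strictly above $x_i$ is ignored exactly when it is one of the $f$ highest neighbors, and symmetrically below. The *unfiltered protocol* retains every neighbor.

In the partially asynchronous version, $x_j[k]$ is replaced by $x_j[k-\tau_{ij}[k]]$ with $0\le\tau_{ij}[k]\le\tau$. The filter may compare these values with a position of agent $i$ that is up to $\tau$ steps old. This covers agents that keep their selection between updates. As in [3], the agent's own state in (2) is current.

Put $\kappa=\alpha T$, $s_i=Tv_i$ and $w_{ij}=T^2a_{ij}$. Writing $+$ for the next time step, each agent satisfies

$$x^+=x+(1-\kappa/2)s+\varphi/2,\qquad s^+=(1-\kappa)s+\varphi, \tag{3}$$

where the *force* on agent $i$ is $\varphi_i=\sum_{j\text{ retained}}w_{ij}(x_j-x_i)$.

### 2.3 Resilient Consensus

Normal agents follow DP-MSR, while malicious agents use arbitrary inputs. The *$f$-total* model allows $f$ malicious agents in all. The *$f$-local* model allows $f$ among the neighbors of each normal agent.

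**Definition 2.2.** The network reaches *resilient consensus* if two conditions hold for all initial states and all admissible attacks and delays.

- *Safety:* the normal positions stay in a bounded interval determined by the initial data of the normal agents.
- *Agreement:* these positions tend to a common limit, and the normal velocities tend to zero.

If $\kappa\ge2$, agreement fails on every network: give all agents the same position and the same nonzero velocity, so that $s^+=(1-\kappa)s$. Until Section 4.4, we assume $0<\kappa<2$.

## 3. Networks with Admissible Gains

### 3.1 Response of a Single Agent

Define the critical weight

$$b_*=\Big(\min\big\{\sqrt{4-2\kappa},\ 2-\sqrt{4-2\kappa}\big\}\Big)^2\in(0,1].$$

For $b\ge0$, direct calculation gives

$$b\le b_*\iff 2\sqrt b\le\kappa+b/2\le2. \tag{4}$$

In particular, $\kappa\ge 3b_*/2$.

Consider (3) with force $-bx$ plus an input. Its transfer function from the input to $x$ is $(z+1)/(2\chi_b(z))$, where

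$$\chi_b(z)=z^2-(2-\kappa-b/2)z+(1-\kappa+b/2).$$

Let $h^b_t$ be its impulse response. Then $h^b_t=0$ for $t\le0$, and $h^b_1=1/2$.

**Lemma 3.1.**

(i) For $t\ge1$, $h^0_t=\frac1\kappa-(\frac1\kappa-\frac12)(1-\kappa)^{t-1}\ge\frac12$.

(ii) If $0<b<2\kappa$, the system is exponentially stable and $\sum_th_t^b=1/b$.

(iii) If $b_*<b<2\kappa$, both sequences $h^b_t$ and $h^b_t+h^b_{t-1}$ take a negative value.

**Proof.** Part (i) follows from (3). For (ii), note that $\chi_b(1)=b>0$, $\chi_b(-1)=4-2\kappa>0$ and $\chi_b(0)<1$.

For (iii), the discriminant of $\chi_b$ is $(\kappa+b/2)^2-4b$. By (4), the roots are nonreal or have negative sum. Hence their largest modulus is nonzero and is not attained by a positive root. Neither root is cancelled by the factor $z+1$. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. So neither sequence is nonnegative. ∎

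Now let $m=\kappa/2-b_*/4>0$, $\gamma=\frac12+(1-\kappa/2)/m$ and $p=x+(\gamma-\frac12)s$.

**Lemma 3.2.** Suppose $\varphi=\sum_jw_j(x_j-x)+e$, with $w_j\ge0$ and $b=\sum_jw_j\le b_*$. Then

$$\begin{aligned}
x^+&=(1-m-b/2)\,x+m\,p+\tfrac12\textstyle\sum_jw_jx_j+e/2,\\
p^+&=(\kappa-m-\gamma b)\,x+(1-\kappa+m)\,p+\gamma\textstyle\sum_jw_jx_j+\gamma e.
\end{aligned}$$

Apart from the terms in $e$, both lines are convex combinations. In each, the coefficient of $x$ is at least $(b_*-b)/2$ and that of $x_j$ is at least $w_j/2$. In particular, $h^b\ge0$.

**Proof.** The identities follow by substitution, and the coefficients sum to one. By (4),

$$1-m-\frac{b_*}2=1-\kappa+m=1-\frac\kappa2-\frac{b_*}4\ge0,\qquad
\kappa-m-\gamma b_*=\frac{(\kappa+b_*/2)^2-4b_*}{4m}\ge0.$$

Since $\gamma>1/2$, the bounds follow. For the last claim, take $x_j=0$ and let $e$ be a unit pulse. ∎

### 3.2 Resilient Consensus Analysis

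**Theorem 3.3.** Let the weighted degree be at most $b_*/T^2$. Then DP-MSR reaches resilient consensus at an exponential rate in each of the following cases:

(a) synchronous updates, the $f$-total model, and an $(f+1,f+1)$-robust graph;

(b) partially asynchronous updates, the $f$-local model, and a $(2f+1)$-robust graph.

**Proof.** Take $\tau=0$ in case (a). Let $I[k]$ be the smallest interval containing $p_i[k]$ and $x_i[k-\tau],\dots,x_i[k]$ for all normal $i$. A normal agent receives at most $f$ values outside $I[k]$ and ignores all of them. Lemma 3.2 gives $I[k+1]\subseteq I[k]$, which proves safety.

Put $\beta=\frac12\min w_{ij}$, the minimum being over all edges. Every agent with a neighbor ignores at least one edge. So the coefficients of its own position and of each retained value in Lemma 3.2 are at least $\beta$.

Fix $k_0$. Unless $I[k_0]$ is a point, rescale it to $[0,1]$. Set $k_l=k_0+l(\tau+1)$ and $\epsilon_l=\beta^{(2\tau+1)l}/2$. In round $l$, call agent $i$ *low* if $x_i[k_l]<\epsilon_l$ and *high* if $x_i[k_l]>1-\epsilon_l$. Since $x_i[k+1]\ge\beta x_i[k]$, a normal agent that is not low never becomes low. The same holds for high agents.

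Suppose there are normal agents of both kinds. In case (a), apply robustness to the sets of all low and all high agents. In case (b), apply it to their normal members. Up to symmetry, we obtain a low normal agent $i$ with $f+1$ neighbors that are not low, and in case (b) these neighbors are normal.

The values that $i$ holds for these neighbors at time $k_l+\tau$ are at least $\beta^\tau\epsilon_l$. If the position with which $i$ compares them is below $\beta^\tau\epsilon_l$, then one of them is retained. Otherwise $x_i$ itself reached $\beta^\tau\epsilon_l$ during $[k_l,k_l+\tau]$. Either way, $x_i[k_{l+1}]\ge\epsilon_{l+1}$.

After $n$ rounds, one of the two kinds has no normal member. After $\tau+1$ further steps, the length of $I[k]$ is at most $1-\beta^{\tau+1}\epsilon_n$. This factor does not depend on $k_0$. Hence all normal $x_i$ and $p_i$ converge exponentially to one point, and $s_i\to0$. ∎

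## 4. Networks that Diverge Without Attacks

The following is the main result.

**Theorem 4.1.** For all $f\ge1$ and $r\ge2f+1$, there is an undirected $r$-robust graph $\mathcal G_{f,r}$ with

$$n=r^2+(f+8)r+2f^2+7f+3$$

nodes that has the following property. Whenever $0<\alpha T<2$ and $d>b_*/T^2$, it admits symmetric weights of weighted degree less than $d$ such that, with all agents normal and synchronous:

(i) the unfiltered protocol reaches agreement from every initial state;

(ii) under DP-MSR with parameter $f$, the spread $\max_ix_i[k]-\min_ix_i[k]$ grows exponentially from a nonempty open set of initial states. This set contains states with zero velocities and arbitrarily small spread.

### 4.1 Construction of the Network

Fix $b$ with $b_*<b<\min\{T^2d,\,3b_*/2\}$, and put $b_1=b_*/2$. By Lemma 3.1(iii), there are $\theta>0$ and $K$ such that each of $h^b_t$ and $h^b_t+h^b_{t-1}$ is at most $-3\theta$ at some $t\le K$.

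We choose $\delta>0$ small, and then $\mu>0$ small in terms of $\delta$, with $\mu^{3/4}\le\delta^5$. Put $\eta=\delta^4$ and $\varepsilon=\mu^3$. Constants in $O(\cdot)$ depend only on $\kappa,b,f,r$. The positive constants $C$ and $c$ may also depend on $\delta$ and may change between lines. No constant depends on $\mu$ or on time.

The graph consists of three cliques $H,F,L$ and the *core* agents $A,D,R,Y_0,\dots,Y_f$. Their roles are as follows.

- The clique $L$ sits at level 0, the clique $H$ at level 1, and $F$ just below $H$.
- The agents $D$ and $R$ sit near level $1/2$. With $A$ they form an oscillator in which $D$ briefly overtakes $R$ at long intervals.
- Each overtaking pulls the agents $Y_j$ down from $F$. On their return they overshoot $H$.
- The agents $Y_1,\dots,Y_f$ stay above $Y_0$. So $H$ hears $Y_0$ when it is above $H$ and ignores it when it is below.
- As a result $H$ rises and tows $F$ behind it.

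The table lists all edges. An agent is *attached* to some members of a clique if it is joined to them and they have no other neighbor outside the clique. Pumps, tows and bridges are further, distinct members, and the cliques have no others.

| Edges | Weight $w_{ij}$ of each |
|---|---|
| Inside $H$, $F$ and $L$ | $b_*/(4n)$ |
| Each core agent, attached to $f$ members of $H$ (its *shields*) | $\varepsilon$ |
| $A$ and each $Y_j$, attached to $f-1$ members of $L$ | $\varepsilon$ |
| $A$, attached to $r$ members of $F$ | $b_1/r$ |
| Each $Y_j$, attached to $r$ members of $F$ | $b/r$ |
| $R$, attached to $r$ members of $F$ | $b_1(\frac12-\delta^2)/r$ |
| $R$, attached to $r$ members of $L$ | $b_1(\frac12+\delta^2)/(r-f)$ |
| $D$, attached to $r$ members of $L$ | $\delta/(r-f)$ |
| $AD$; $AR$ | $\delta$; $\varepsilon$ |
| $Y_0D$; $Y_0R$ | $\eta(1+b\theta)$; $\eta b\theta$ |
| $Y_jD$; $Y_jR$, for $j\ge1$ | $\eta$; $\varepsilon$ |
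| Each of $f+1$ *pumps* in $H$, joined to $Y_0$; to $Y_1,\dots,Y_f$ | $\mu^2$; $\varepsilon$ |
| Each of $r$ *tows* in $F$, attached to $r$ members of $H$ | $\mu$ |
| Each of $r$ *bridges* in $H$, joined to each of $r$ bridges in $L$ | $\varepsilon$ |

Thus $|H|=r^2+r+f^2+5f+1$, $|F|=r(f+4)$ and $|L|=3r+f^2+f-2$, which gives the stated $n$.

For small $\delta$, the total weight at $A$ and at each clique member is at most $3b_*/4$. At every agent it is at most $b+O(\delta)<\min\{T^2d,\kappa\}$.

**Lemma 4.2.** The graph is $r$-robust, and the unfiltered protocol reaches agreement.

**Proof.** Let $S$ be nonempty with $X_S^r=\emptyset$. Every core agent has at least $r$ neighbors in the cliques, so $S$ meets a clique. It omits at most $r-1$ members of any clique that it meets. If it meets $F$ or $L$, it therefore contains a tow or a bridge, and so it meets $H$. Hence $S$ omits at most $r-1$ members of $H$. Since $|H|\ge2r-1$, two such sets intersect.

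The Laplacian of $(w_{ij})$ is symmetric with a simple zero eigenvalue. Its other eigenvalues $\lambda$ lie in $(0,2\kappa)$ by Gershgorin's theorem. The corresponding modes have characteristic polynomial $\chi_\lambda$ and decay by Lemma 3.1(ii). The zero mode has roots $1$ and $1-\kappa$, so the mean position converges and the mean velocity tends to zero. ∎

### 4.2 Scaled Representation

For $X\in\{H,F,L\}$, let $I_X=[\underline X,\overline X]$ be the smallest interval containing $x_i$ and $p_i$ for all $i\in X$. Define

$$g=\underline H-\overline L,\qquad
\overline F_A=\max\{\overline F,x_A,p_A\},\qquad
\Delta=\frac{\underline H-\overline F_A}{g},\qquad
W=\frac{\overline H-\underline F}{g}.$$

We will show that the gap $g$ grows exponentially. Normalize positions by $\xi_i=(x_i-\overline L)/g$, and define the *scaled variables* $q,z,\rho,y_j$ by

$$\xi_A=1-\delta q,\qquad \xi_D=\tfrac12-\delta^2z,\qquad \xi_R=\tfrac12-\delta^2\rho,\qquad \xi_{Y_j}=1-\tfrac\eta2y_j.$$

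Their velocities are scaled in the same way and marked by a dot; for example, $s_D/g=-\delta^2\dot z$. Let $\sigma=1$ if $D$ is sorted above $R$, and $\sigma=0$ otherwise. Then

$$\sigma=1\ \text{ if }z<\rho,\qquad \sigma=0\ \text{ if }z>\rho. \tag{5}$$

Call a time *regular* if the scaled variables and their velocities are at most $\delta^{-1/2}$ in absolute value, and

$$g>0,\qquad \Delta>0,\qquad W\le\mu^{3/4},\qquad |I_H|,|I_F|,|I_L|\le\mu^{3/2}g.$$

For $i\in X$, let $e_i$ be the force from its retained neighbors outside $I_X$. We apply Lemma 3.2 with this $e_i$. The coefficients of $x_i$ and of each retained clique neighbor are then at least $\beta=b_*/(8n)$.

Suppose $\underline X\ge\lambda$ and that $f+1$ members of $X$ have positions at least $\lambda+\omega$, where $\omega\ge0$. Every member either has such a position or retains one of these $f+1$ members. Therefore

$$\underline X^+\ge\lambda+\beta\omega+\gamma\min\{0,\min_{i\in X}e_i\}. \tag{6}$$

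The mirror image of (6) holds for $\overline X$.

**Lemma 4.3.** Let time $k$ be regular.

(i) We have $|g^+/g-1|\le4\mu^{3/2}$, and $|I_X^+|\le\mu^{3/2}g^+$ for each clique $X$.

(ii) From $k$ to $k+1$, each scaled variable and its velocity obey (3) with the following force, up to the stated additive error in both equations:

$$\begin{array}{ll}
\varphi_q=-b_1q+\sigma\big(\tfrac12+O(\delta^{1/2})\big),&\text{error }O(\delta^2),\\[2pt]
\varphi_z=q-2\delta z,&\text{error }O(\delta^2),\\[2pt]
\varphi_\rho=b_1(1-\rho),&\text{error }O(\delta^2),\\[2pt]
\varphi_{y_j}=-by_j+\sigma+b\theta\,\mathbf 1_{j=0},&\text{error }O(\delta).
\end{array} \tag{7}$$

**Proof.** (i) A clique member with only one outside neighbor has $e_i=0$. Indeed, if that neighbor lies outside $I_X$, it is the highest or the lowest neighbor and is ignored.

All positions are within $2g$ of one another. So $|e_i|\le C\mu^3g$ for bridges, $|e_i|\le C\mu^2g$ for pumps, and $|e_i|\le r\mu Wg\le r\mu^{7/4}g$ for tows. By Lemma 3.2, each endpoint of $I_X$ moves by at most $|I_X|+C\mu^{7/4}g\le2\mu^{3/2}g$. This bounds $g^+/g$.

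Each clique has at least $2f+1$ members, so $f+1$ of them lie in one closed half of $I_X$. By (6) or its mirror image,

$$|I_X^+|\le(1-\beta/2)|I_X|+C\mu^{7/4}g\le\mu^{3/2}g^+.$$

(ii) In normalized positions, $L$ is near 0, the agents $D,R$ are near $1/2$, and all others are near 1. Since $\Delta>0$, every shield is strictly above $A$ and all of $F$. The filter therefore acts as follows.

- No edge from a core agent to $F$ is lost. The agent has $f$ shields above $F$ and at least $f$ neighbors far below $F$. For the same reason, $D$ retains $A$.
- Each of $D$ and $R$ retains exactly $r-f$ of its neighbors in $L$.
- For $A$ and each $Y_j$, the $f$ lowest neighbors are its $f-1$ neighbors in $L$ and the lower of $D,R$. It retains $D$ if $\sigma=1$ and $R$ if $\sigma=0$.

The members of $F$ and $L$ are within $\delta^5$ of levels 1 and 0. Hence the forces, divided by $g$, are

$$\begin{aligned}
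A:&\quad b_1(1-\xi_A)+\sigma\delta(\xi_D-\xi_A)+O(\delta^5),\\
D:&\quad \delta(\xi_A-2\xi_D)+O(\delta^4),\\
R:&\quad b_1(\tfrac12-\delta^2-\xi_R)+O(\delta^4),\\
Y_j:&\quad b(1-\xi_{Y_j})-\tfrac\eta2(\sigma+b\theta\,\mathbf 1_{j=0})+O(\delta^5).
\end{aligned}$$

Passing to the normalization of time $k+1$ changes positions and velocities by $O(\mu^{3/2})$. Substituting the scaled variables gives (7). ∎

### 4.3 Divergence Analysis

We first study (5) and (7) as a system in their own right, with arbitrary errors of the stated sizes. The initial values are assumed to be within $\delta^2$ of

$$q=0,\quad z=2,\quad \rho=1,\quad y_j=\theta\,\mathbf 1_{j=0},\quad\text{all velocities }0. \tag{8}$$

**Lemma 4.4.** For all sufficiently small $\delta$, there is an integer $P$ such that every such run has the following properties.

(i) All variables and velocities are $O(1)$.

(ii) At all times, $y_0>y_j$ for $j=1,\dots,f$.

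(iii) Among any $P-1$ consecutive times there is one at which $y_0\le-\theta$.

**Proof.** By stability, $\rho=1+O(\delta^2)$ and $\dot\rho=O(\delta^2)$ at all times. Put $M=2+1/(\kappa b_1)$ and $J=\lceil\delta^{-1/2}\rceil$. Call a time *calm* if

$$|q|,|\dot q|\le\delta^{7/4},\qquad|\dot z|\le\delta^{3/4},\qquad \tfrac{11}{10}\le z\le M.$$

Time 0 is calm, and $\sigma=0$ at calm times. We follow the run from one calm time to a later one.

*Waiting phase.* While $\sigma$ remains 0, we have $q,\dot q=O(\delta^{7/4})$ and $z\ge\rho$. The quantity $\pi=z+(\frac1\kappa-\frac12)\dot z$ satisfies

$$\pi^+=\pi+\varphi_z/\kappa+O(\delta^2)\le\pi-\delta/\kappa.$$

As long as $z\le M+1$, we have $\varphi_z=O(\delta)$, and hence $\dot z=O(\delta^{3/4})$ because $|1-\kappa|<1$. Then $z=\pi+O(\delta^{3/4})\le M+O(\delta^{3/4})$, so the bound on $z$ persists.

Consequently a first time $k_1$ with $\sigma=1$ occurs within $O(1/\delta)$ steps. Since $z$ moves by $O(\delta^{3/4})$ per step, (5) gives $z[k_1]=1+O(\delta^{3/4})$.

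*Burst phase.* Let $\sigma'=\sigma[k_1+1]$ and $\ell_t=h_t^{b_1}+\sigma'h_{t-1}^{b_1}$. This sequence is nonnegative by Lemma 3.2. We show by induction that $\sigma[k_1+t]=0$ for $2\le t\le J$. If this holds before $t$, then for $0\le t'\le t$,

$$q[k_1+t']=\big(\tfrac12+O(\delta^{1/2})\big)\ell_{t'}+O(\delta^{7/4}).$$

The response of $z$ to its force is convolution with the bounded sequence $h^0$. Since $\ell$ is summable, on this time interval we have $\max|z|\le O(1)+O(J\delta)\max|z|$. Thus $z=O(1)$, and

$$z[k_1+t]=1+\tfrac12\sum_{t'<t}h^0_{t-t'}\ell_{t'}+O(\delta^{1/2}). \tag{9}$$

All terms of the sum are nonnegative. For $t\ge2$, the term $t'=1$ contributes at least $1/8$ to (9), by Lemma 3.1(i). So $z[k_1+t]\ge11/10>\rho[k_1+t]$, which completes the induction.

At $t=J$ the transients are exponentially small in $J$. Hence $q,\dot q=O(\delta^2)$ and $\dot z=O(\delta)$. As $\delta\to0$, (9) gives

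$$z[k_1+J]=1+\frac{1+\sigma'}{2\kappa b_1}+o(1)\le M.$$

So time $k_1+J$ is calm.

*The agents $Y_j$.* We have shown that $\sigma$ consists of bursts of length one or two. The first starts by time $O(1/\delta)$, and successive starts are at least $J$ and at most $O(1/\delta)$ steps apart. By stability,

$$y_j=h^b*\sigma+\theta\,\mathbf 1_{j=0}+O(\delta),\qquad \dot y_j=O(1).$$

This proves (ii) and completes (i). Within $K$ steps of its start, each burst contributes at most $-3\theta$ to $h^b*\sigma$ at some time. The earlier bursts contribute $o(1)$ in total. At that time $y_0\le-\theta$, which gives (iii). ∎

A finite run can be continued with zero errors, so Lemma 4.4 also applies to finite runs.

**Proof of Theorem 4.1.** Lemma 4.2 gives robustness and part (i). For (ii), let $\mathcal U$ be the set of initial states whose scaled variables and velocities differ from (8) by less than $\delta^2$, and which satisfy

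$$g>0,\qquad\Delta>\mu/2,\qquad W<2\mu,\qquad |I_H|,|I_F|,|I_L|<\mu^{3/2}g.$$

This set is open and invariant under positive scaling. It contains the state at rest with $L$ at 0, $H$ at 1, both $F$ and $A$ at $1-\mu$, and the other agents placed according to (8).

Start in $\mathcal U$. Time 0 is regular. Suppose that times $0,\dots,k$ are regular. By Lemmas 4.3 and 4.4(i), time $k+1$ meets every condition of regularity except possibly those on $W$ and $\Delta$. We verify these in three steps.

*Step 1: the clique $H$ rises.* Let $l\le k$. By Lemma 4.4(ii), $Y_0$ is strictly below $Y_1,\dots,Y_f$. If $Y_0$ is below $I_H$, it is therefore the lowest neighbor of each pump and is ignored. So only edges of weight $\varepsilon$ can pull $H$ downward from outside $I_H$, and only such edges act on $L$ from outside $I_L$. Thus $e_i\ge-C\mu^3g$ on $H$, and

$$\underline H[l+1]\ge\underline H[l]-C\mu^3g[l],\qquad \overline L[l+1]\le\overline L[l]+C\mu^3g[l]. \tag{10}$$

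Now let $l\le k-1$ be a time with $y_0\le-\theta$. Then $x_{Y_0}\ge\overline H+\eta\theta g/4$. Each pump ignores $Y_1,\dots,Y_f$ and retains $Y_0$. By Lemma 3.2, all $f+1$ pumps are at or above $\underline H[l]+\mu^2\eta\theta g[l]/8$ at time $l+1$. Applying (6) at that time, with $\lambda=\underline H[l]-C\mu^3g[l]$, gives

$$\underline H[l+2]\ge\underline H[l]+c\mu^2g[l].$$

Put $\iota_l=\max\{0,\underline H[l+1]-\underline H[l]\}/g[l]$. By Lemma 4.4(iii),

$$\text{any }P\text{ consecutive terms of }\iota_0,\dots,\iota_k\text{ have sum at least }c\mu^2. \tag{11}$$

*Step 2: the clique $F$ keeps up.* At a regular time, $e_i\ge0$ throughout $F$, so $\underline F$ does not decrease. Each tow retains $r-f\ge1$ neighbors in $H$, so it has

$$e_i\ge\mu(\underline H-\overline F)\ge\mu(W-2\mu^{3/2})g.$$

For $k\ge1$, apply Lemma 3.2 to the tows at time $k-1$, and then (6) at time $k$. This yields

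$$\underline F[k+1]\ge\underline F[k-1]+\tfrac{\beta\mu}2\big(W[k-1]-2\mu^{3/2}\big)g[k-1].$$

Meanwhile $\overline H$ rises by at most $C\mu^2g$ per step. Using Lemma 4.3(i), we obtain

$$W[k+1]\le(1-\beta\mu/3)W[k-1]+C\mu^2\le\mu^{3/4}.$$

For $k=0$, we simply have $W[1]\le2\mu+C\mu^{3/2}\le\mu^{3/4}$.

*Step 3: neither $F$ nor $A$ catches up.* At a regular time, $A$ ignores its shields. Every neighbor retained by $A$ or by a member of $F$ lies at or below $\overline F_A$, except for the neighbors of the tows in $H$. Those lie at or below $\overline H$ and have weight $\mu$. Lemma 3.2, applied with $e=0$, gives

$$\overline F_A^{\,+}\le\overline F_A+C\mu(\overline H-\overline F_A)\le\overline F_A+C\mu(\Delta+\mu^{3/2})g.$$

Together with (10) and Lemma 4.3(i), this implies

$$\Delta[l+1]\ge(1-C\mu)\Delta[l]+\iota_l/2-C\mu^{5/2}\qquad(l\le k).$$

Recall that $P$ does not depend on $\mu$. If $k+1<P$, then $\Delta[0]>\mu/2$ gives $\Delta[k+1]\ge\mu/4$. Otherwise, iterate over the last $P$ steps. Since $\Delta[k+1-P]>0$, (11) gives

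$$\Delta[k+1]\ge c\mu^2-C\mu^{5/2}>0.$$

Hence all times are regular. By (10), $g[l+1]\ge(1+\iota_l-C\mu^3)g[l]$. With (11), and for small $\mu$, this yields

$$g[l+P]\ge(1+c\mu^2)\,g[l]\qquad\text{for all }l\ge0.$$

The spread of the positions is at least $g$, so it grows exponentially. ∎

### 4.4 A Necessary and Sufficient Condition

We now combine the two theorems.

**Corollary 4.5.** Let $f\ge1$, $r\ge2f+1$ and $\alpha,T,d>0$. The following are equivalent.

(i) $2\sqrt d-Td/2\le\alpha\le2/T-Td/2$.

(ii) DP-MSR reaches resilient consensus in cases (a) and (b) of Theorem 3.3 on all networks of weighted degree at most $d$.

(iii) With no malicious agents and no delays, DP-MSR reaches agreement on $\mathcal G_{f,r}$ from every initial state, for all symmetric weights of weighted degree at most $d$.

**Proof.** By (4), condition (i) says that $\kappa<2$ and $T^2d\le b_*$. So (i) implies (ii) by Theorem 3.3. Since $\mathcal G_{f,r}$ is $(2f+1)$-robust, (ii) implies (iii). If (i) fails, then (iii) fails by Theorem 4.1 when $\kappa<2$, and by Section 2.3 when $\kappa\ge2$. ∎

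Thus the region does not grow if one assumes higher robustness, symmetric weights, no delays and no attacker, even all at once. Outside it, a network that converges without the filter can leave every neighborhood of consensus once the filter is turned on.

The necessity has a definite scope. It concerns guarantees that hold for all weights of a given weighted degree, as those of [3] do. The construction uses weights on several scales, since the force on an agent jumps when two neighbors of different weights exchange ranks. It does not determine the region for equal weights, or for weights above a bound prescribed in advance. The growth rate obtained is positive but may be very small.

## 5. Numerical Example

The following ranges of $\alpha$ are evaluated from the formulas with $d=1$; they are not simulation results. The period $T=0.3$ is the one used in [3].

| | $T=0.3$ | $T=0.01$ |
|---|---|---|
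| Condition (1) | $[3.483,\ 6.517]$ | $[100.005,\ 199.995]$ |
| Exact range for DP-MSR | $[1.850,\ 6.517]$ | $[1.995,\ 199.995]$ |
| Sufficient without the filter, on connected symmetric networks | $(0.3,\ 6.667)$ | $(0.01,\ 200)$ |

For $f=1$ and $r=3$, the graph has five core agents and cliques of sizes 19, 15 and 9, for 48 agents in all. Take $T=0.3$ and $\alpha=1.5$, so that $b_*/T^2\approx0.636$. With any weights of weighted degree at most $0.63$, this graph reaches resilient consensus despite a malicious agent and bounded delays. With certain symmetric weights of weighted degree below $0.64$, it diverges with neither.

## 6. Conclusion

We have found the exact gains for which DP-MSR works on all sufficiently robust networks of a given weighted degree. The required damping stays bounded under fast sampling, but it cannot fall below the critical value. For suitable weights, the filter alone enforces this limit on a fixed undirected graph. Whether attack-free divergence persists up to the same threshold with equal weights remains open.

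## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Selected Areas in Communications*, 31, 2013.

[2] S. M. Dibaji and H. Ishii. Consensus of second-order multi-agent systems in the presence of locally bounded faults. *Systems & Control Letters*, 79, 2015.

[3] S. M. Dibaji and H. Ishii. Resilient consensus of second-order agent networks: Asynchronous update rules with delays. *Automatica*, 81, 2017. arXiv:1701.03430.

[4] L. Yuan and H. Ishii. Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays. arXiv:2411.09954.

[5] Z. Liao, J. Shi, Y. Zhang, S. Wang and Z. Sun. A survey of resilient coordination for cyber-physical systems against malicious attacks. arXiv:2402.10505.

[6] Y. Cao and W. Ren. Multi-vehicle coordination for double-integrator dynamics under fixed undirected/directed interaction in a sampled-data setting. *Int. J. Robust and Nonlinear Control*, 20:987–1000, 2010.

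[7] E. Tegling, B. Bamieh and H. Sandberg. Scale fragilities in localized consensus dynamics. arXiv:2203.11708.

[8] Z. Wu, T. Chen and Q. Ling. Byzantine-resilient decentralized stochastic optimization with robust aggregation rules. arXiv:2206.04568.

[9] P. Lin and Y. Jia. Consensus of second-order discrete-time multi-agent systems with nonuniform time-delays and dynamically changing topologies. *Automatica*, 45, 2009.

[10] J. Qin and H. Gao. A sufficient condition for convergence of sampled-data consensus for double-integrator dynamics with nonuniform and time-varying communication delays. *IEEE Trans. Automatic Control*, 57:2417–2422, 2012.

[11] D. Swaroop, J. K. Hedrick, C. C. Chien and P. Ioannou. A comparison of spacing and headway control laws for automatically controlled vehicles. *Vehicle System Dynamics*, 23, 1994.

[12] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.
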